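# The Logarithmic Factor of Greedy Covering over a Range of *k*

Claude

*Autonomous unpublished manuscript*

**Abstract:** To cover as many elements as the best $k$ subsets do, the greedy algorithm may need about $k\ln\Delta$ subsets, where $\Delta$ is the largest subset size. We ask for how many values of $k$ this can happen in one instance. Put $D(s)=s^{s/(s-1)}$, with $D(1)=e$. For every $s>0$, we show that $\lceil D(s)(k+1)\rceil$ greedy stages suffice for all $k$ outside a set of logarithmic measure at most $(1+\ln\Delta)/s$. With $s=(1+\ln\Delta)/(1+\ln(M/K))$, the algorithm finds such a $k$ in any range $K\le k\le M$. For each fixed $s$, no polynomial time algorithm achieves a smaller factor in this task unless P = NP. For arbitrary weights and a target of $1-\epsilon$ times the optimum, with $\epsilon$ fixed, the usual factor $\ln(1/\epsilon)$ can be replaced by $D(s)$ on all but a logarithmic fraction $1/s+o(1)$ of a long range. For $s>1$, this fraction is sharp as $\epsilon\to0$. For every factor $D\ge e$, we also determine exactly how large $M/K$ can be if the target is missed throughout the range. The guarantees extend to $\beta$-approximate greedy steps, with $D/\beta$ in place of $D$.

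## INTRODUCTION

In the maximum $k$-coverage problem, we are to choose $k$ members of a class $\mathcal R$ of subsets of a weighted set $U$ so that their union is as heavy as possible. Write $c(k)$ for the optimal value. Hochbaum and Pathria [8] studied the *pseudo-greedy* algorithm, in which each stage gains at least $\beta$ times the largest available gain. They showed that $\lceil (k/\beta)\ln(1/\epsilon)\rceil$ stages cover weight $(1-\epsilon)c(k)$, and deduced a logarithmic bound for covering all of $U$. With unit weights, $\beta=1$, and subsets of size at most $\Delta$, the value $c(k)$ itself is reached within $(1+\ln\Delta)k$ stages [9, 12]. For a single prescribed $k$, these logarithms are essentially unavoidable [4, 13]; see [6] for recent work on such bicriteria guarantees.

The summary of [8] observes that one run of the algorithm serves every $k$. The known bad examples for a prescribed $k$, however, are built around that $k$. This suggests a question that we have not seen asked: *for how many values of $k$ can the logarithm be needed in the same instance?* Its algorithmic form is as follows.

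INSTANCE: A set $U$ of unit weight elements, a class $\mathcal R$ of subsets of largest size $\Delta$, and positive integers $K\le M$.

RANGE COVERING WITH FACTOR $D$: Find an integer $k\in[K,M]$ and at most $\lceil D(k+1)\rceil$ members of $\mathcal R$ that cover at least $c(k)$ elements.

We show that the greedy algorithm solves this problem with factor

$$D(s)=s^{s/(s-1)},\qquad s=\frac{1+\ln\Delta}{1+\ln(M/K)},$$

and that, for each fixed $s$, a smaller factor is NP-hard to achieve. Since $D(s)=s+\ln s+o(1)$ for large $s$, the freedom to choose $k$ essentially divides the logarithm by $1+\ln(M/K)$. When $M/K=\Delta$, the factor is $e$. The guarantee comes from a bound on the whole set of bad values of $k$, however they are scattered.

The closest earlier work is of three kinds. Young [14] introduced, for paging, the idea of requiring a guarantee for most values of a size parameter. Rubinstein and Zhao [11] studied the expected fraction of $c(k)$ covered by $k$ subsets when $k$ is random, and proved that the greedy algorithm is optimal among efficient algorithms for that objective. They compare values at an equal number of subsets, as does the incremental analysis of [2], whereas we count the subsets needed to reach a value. Finally, the constant $D(p+1)$ is known as the approximation threshold for minimizing the $\ell_p$ norm of covering times. This is due to Feige, Lovász, and Tetali [5] for $p=1$ and to Bansal et al. [1] for $p\ge1$. Those theorems bound a norm rather than the set of $k$ at which the algorithm falls behind. Our hardness proof borrows from [1, 5, 11] the use of weighted disjoint copies of Feige's instances.

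Section 1 proves the bounds on the set of bad values, and Section 2 gives applications. Section 3 shows that the bounds are tight and determines the longest range of consecutive bad values. Section 4 is a summary.

## 1. THE NUMBER OF STAGES OVER A RANGE OF *k*

Let $U$ be finite, with positive weights of total $W$, and suppose that every element lies in some member of $\mathcal R$. Let $\Delta$ be the weight of the heaviest member of $\mathcal R$ divided by that of the lightest element.

Fix $0<\beta\le1$, and run the pseudo-greedy algorithm until $U$ is covered, say for $N$ stages. As in [8], $a_l$ is the weight first covered at stage $l$, and $a(l)=a_1+\dots+a_l$. We put $a(l)=W$ for $l>N$.

For $s>0$, let $r=r(s)=s^{1/(s-1)}$, with $r(1)=e$, and let $D=D(s)=sr=r^s$. The function $D$ increases continuously from $1$ to $\infty$. We have $r>1$ and

$$\int_1^r s\,x^{-s}\,dx=1. \tag{1}$$

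In particular $s(r-1)>1$, that is, $D>s+1$.

We compare $c(k)$ with the coverage after $l_k=\lceil D(k+1)/\beta\rceil$ stages. A set $X$ of positive integers is measured on a logarithmic scale, by

$$\nu(X)=\sum_{k\in X}\ln(1+1/k).$$

Thus the range $K\le k\le M$ has measure $\ln((M+1)/K)$.

### 1.1. Certified Values of *k*

The run itself supplies an upper bound on $c(k)$, of the kind used in [10]. Define

$$m_l=\frac1\beta\min\{a_1,\dots,a_l\},\qquad u(x)=\min\Big\{W,\ \min_{1\le l\le N}\big(a(l-1)+x\,m_l\big)\Big\}.$$

The function $u$ is positive, continuous and nondecreasing for real $x>0$.

LEMMA 1: $c(k)\le u(k)$ for all $k$.

PROOF: The largest available gain never increases, and at stage $i$ it is at most $a_i/\beta$. At stage $l$ it is therefore at most $m_l$. So any $k$ subsets add at most $km_l$ to the weight $a(l-1)$ already covered. □

For $0\le\epsilon<1$, call $k$

- *$\epsilon$-deficient* if $a(l_k)<(1-\epsilon)c(k)$, and
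- *$\epsilon$-uncertified* if $a(l_k)<(1-\epsilon)u(k)$.

We omit $\epsilon$ when it is $0$. Every $\epsilon$-deficient value is $\epsilon$-uncertified, and the algorithm can recognize the latter. Our upper bounds concern uncertified values, while our examples have many deficient ones.

Let each stage last $\beta$ units of time, and put $m(t)=m_{\lceil t/\beta\rceil}$ for $0<t\le\beta N$. This function is nonincreasing.

LEMMA 2: If $k$ is uncertified, then $l_k<N$, and

$$\int_t^{D(k+1)}m\ \le\ \min\{u(k),\ k\,m(t)\}\qquad\text{for }0<t\le D(k+1).$$

PROOF: We have $a(l_k)<u(k)\le W$, so $l_k<N$. Let $i=\lceil t/\beta\rceil$. Since $\beta m_j\le a_j$ for all $j$, the integral is at most $a(l_k)-a(i-1)<u(k)-a(i-1)\le km_i$. □

### 1.2. The Measure of the Uncertified Values

The next lemma shows that each such inequality uses up part of the total decrease of $\ln m$.

LEMMA 3: Let $f$ be nonincreasing on $(0,\infty)$, with $0<f(\infty)\le f(0+)<\infty$. Let $S$ be the set of $t$ for which $\int_t^{rt}f\le t f(t)/s$. Then

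$$\int_S\frac{dt}t\ \le\ \frac1s\ln\frac{f(0+)}{f(\infty)}.$$

PROOF: By (1), there is a random variable $Y$ with density $sx^{-s}$ on $[1,r]$. The condition $t\in S$ says that $\mathbb E[Y^sf(tY)/f(t)]\le1$. Jensen's inequality then gives

$$\mathbb E\ln\frac{f(t)}{f(tY)}\ \ge\ s\,\mathbb E\ln Y\qquad(t\in S). \tag{2}$$

The left side is nonnegative for every $t>0$, because $f$ is nonincreasing. For fixed $x\ge1$,

$$\int_0^\infty\ln\frac{f(t)}{f(tx)}\,\frac{dt}t=\lim_{\substack{p\to0\\ q\to\infty}}\left(\int_p^{xp}-\int_q^{xq}\right)\ln f(t)\,\frac{dt}t=\ln x\cdot\ln\frac{f(0+)}{f(\infty)}.$$

Integrate the left side of (2) against $dt/t$ over all $t>0$, exchange the integral and the expectation, and divide by $s\,\mathbb E\ln Y>0$. □

LEMMA 4: Let $X$ be a nonempty set of uncertified values, with least member $k_0$ and greatest member $k_1$. Then

$$\nu(X)\ \le\ \frac1s\left(1+\ln\frac{u(k_0)}{k_0\,m(D(k_1+1))}\right)-1.$$

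PROOF: Let $I(t)=\int_t^{D(k_0+1)}m$. Lemma 2 gives $I(0)\le u(k_0)$ and, almost everywhere, $I'\le-I/k_0$. Since $D>s+1$, it follows that

$$k_0\,m((s+1)k_0)\le I(sk_0)\le e^{-s}u(k_0). \tag{3}$$

Let $f$ agree with $m$ on $[(s+1)k_0,\ D(k_1+1)]$, and extend it by its two endpoint values. If $k\in X$ and $t\in[sk,s(k+1)]$, then $rt\le D(k+1)$, so Lemma 2 gives

$$\int_t^{rt}m\le k\,m(t)\le t\,m(t)/s.$$

Hence $t$ belongs to the set $S$ of Lemma 3, provided that $t\ge(s+1)k_0$.

The intervals $[sk,s(k+1)]$, for $k\in X$, have total measure $\nu(X)$ with respect to $dt/t$. Their part below $(s+1)k_0$ has measure at most $\ln(1+1/s)\le1/s$. Therefore

$$\nu(X)\le\frac1s+\frac1s\ln\frac{m((s+1)k_0)}{m(D(k_1+1))},$$

and (3) completes the proof. □

We can now prove the two main bounds.

THEOREM 1: For every $s>0$, the set $X$ of all uncertified values satisfies

$$\nu(X)\le\max\left\{0,\ \frac{1+\ln\Delta}s-1\right\}.$$

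For every $k\notin X$, the first $\lceil D(s)(k+1)/\beta\rceil$ stages cover weight at least $c(k)$.

PROOF: The set $X$ is finite by Lemma 2. If it is nonempty, apply Lemma 4, using $u(k_0)\le k_0m_1$ and $m_1/m_N\le\Delta$. The last assertion is Lemma 1. □

COROLLARY 1: If $s\ge(1+\ln\Delta)/(1+\ln(M/K))$, then some $k\in[K,M]$ is certified. In particular, the greedy algorithm ($\beta=1$) solves Range Covering with factor $D(s)$.

PROOF: Theorem 1 gives $\nu(X)\le\ln(M/K)$, which is less than the measure of the range. □

If a fraction $\epsilon$ of the optimum may be given up, the weights no longer matter.

THEOREM 2: Let $s>0$ and $0<\epsilon<1$. For arbitrary weights, the set $X$ of $\epsilon$-uncertified values in $[K,M]$ satisfies

$$\nu(X)\le\max\left\{0,\ \frac{1+\ln(1/\epsilon)+\ln(M/K)}s-1\right\}.$$

PROOF: Suppose that $X$ is nonempty. In the notation of Lemma 4, let $l=l_{k_1}$, so that $m(D(k_1+1))=m_l$. Then

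$$k_1m_l\ge u(k_1)-a(l-1)>\epsilon\,u(k_1)\ge\epsilon\,u(k_0).$$

So the ratio in Lemma 4 is at most $M/(\epsilon K)$. □

For fixed $\epsilon$ and $M/K\to\infty$, the $\epsilon$-deficient values thus occupy a logarithmic fraction at most $1/s+o(1)$ of the range. The following table gives some values.

| $s$ | $D(s)$ | Limiting deficient fraction, at most |
|---|---|---|
| 1 | 2.718 | 1 |
| 2 | 4 | 1/2 |
| 3 | 5.196 | 1/3 |
| 5 | 7.477 | 1/5 |
| 10 | 12.915 | 1/10 |

## 2. APPLICATIONS

### 2.1. Domination, Packing, and Layout

Consider a graph with $n$ vertices whose closed neighborhoods have size at most $\sqrt n$. Its domination number $k^*$ is at least $\sqrt n\ge\Delta$. Apply Theorem 1 with $s=2$. For more than half of the range $1\le k\le k^*$, in the measure $\nu$, the first $4(k+1)$ greedy vertices dominate at least as many vertices as the best $k$ vertices do.

Nothing in Section 1 requires a list of the members of $\mathcal R$. The results therefore apply to the vehicle loading, scheduling, and layer assignment problems of [8], given a $\beta$-approximation for a single vehicle, machine, or layer. The certified values of $k$ are computed from the gains $a_1,\dots,a_N$ alone.

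### 2.2. Submodular Objectives and Budgets

The proof of Lemma 1 uses only diminishing gains. So Theorem 2 holds for every monotone submodular function that vanishes on the empty set. Theorem 1 holds if the function is also integer valued, with $\Delta$ the largest value of a singleton.

Now give each subset a positive cost, as proposed at the end of [8], and let $c(B)$ be the largest weight that can be covered within budget $B$. Suppose that each stage selects a subset whose ratio of gain to cost is at least $\beta$ times the best ratio. Stop when the total cost reaches $DB/\beta$ or $U$ is covered, so that the cost exceeds $DB/\beta$ by at most that of the last subset. Call $B$ *$\epsilon$-deficient* if the weight then covered is less than $(1-\epsilon)c(B)$.

COROLLARY 2: For $0<\epsilon<1$, the $\epsilon$-deficient budgets in $[B_1,B_2]$ have measure at most

$$\max\left\{0,\ \frac{1+\ln(B_2/(\epsilon B_1))}{s}-1\right\}$$

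with respect to $dB/B$.

PROOF: Let a stage last $\beta$ times its cost, and let $m$ be $1/\beta$ times the least ratio of gain to cost so far. As before, an $\epsilon$-deficient $B$ satisfies

$$\int_t^{DB}m\le\min\{c(B),Bm(t)\}\quad(0<t\le DB),\qquad m(DB)>\epsilon c(B)/B.$$

Repeat the proofs of Lemma 4 and Theorem 2 with the point $sB$ in place of the interval $[sk,s(k+1)]$. This bounds the measure of the $\epsilon$-deficient budgets lying between any two of them, and hence the measure of all of them. □

## 3. TIGHTNESS AND FURTHER ANALYSIS

We first show that the constants of Section 1 cannot be improved. We then find the longest range in which every value can be $\epsilon$-deficient.

### 3.1. Tightness of the Factor *D*(*s*)

For $\eta>0$, let $f_\eta(\lambda)=\min\{1,\ \lambda,\ 1-e^{-\lambda}+\eta\}$.

LEMMA 5: Let $\sigma>0$ and $0<D'<D(\sigma)$. There are $\eta\in(0,1/e)$, $\delta>0$, and $j_0$ such that, for all integers $j\ge j_0$ and all $\lambda_i\ge0$ with $\sum_i\lambda_i\le D'j$,

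$$\sum_{i\ge1}i^{-\sigma}f_\eta(\lambda_i)\le\sum_{i\le j}i^{-\sigma}-\delta j^{1-\sigma}.$$

PROOF: Let $r=r(\sigma)$ and $y_i=(rj/i)^\sigma$. For $y\le1$ we have $yf_\eta(\lambda)-\lambda\le0$. For $y\ge1$, the maximum over $\lambda$ of $y(1-e^{-\lambda})-\lambda$ is $y-1-\ln y$. Together with $f_\eta\le1$, this gives

$$yf_\eta(\lambda)-\lambda\le y-(1+\ln y-\eta y)_+ .$$

Summing over $i$,

$$\frac1j\Big(\sum_iy_if_\eta(\lambda_i)-\sum_{i\le j}y_i\Big)\le D'+\frac1j\sum_{j<i\le rj}y_i-\frac1j\sum_{i\le rj}(1+\ln y_i-\eta y_i)_+ .$$

The sums on the right are Riemann sums. By (1), the right side tends, as $j\to\infty$, to

$$D'+r-r\int_0^1(1-\sigma\ln x-\eta x^{-\sigma})_+\,dx .$$

As $\eta\downarrow0$, this tends to $D'+r-r(1+\sigma)=D'-D(\sigma)<0$. Fix a small $\eta$, then a large $j_0$, and multiply by $j(rj)^{-\sigma}$. □

We use the following form of Feige's theorem [4], proved in [3, Proposition 3.2]. For all $A>1$ and $0<\eta<1/e$, given $n$ and a class of subsets of a set $V$, each of size $|V|/n$, it is NP-hard to distinguish between two cases:

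- **Yes:** some $n$ of the subsets cover $V$.
- **No:** any $\lambda n$ of the subsets, with $\lambda\le A$, cover at most a fraction $1-e^{-\lambda}+\eta$ of $V$.

We take $A=\ln(1/\eta)$. In the No case, any $\lambda n$ subsets then cover at most a fraction $f_\eta(\lambda)$, with no restriction on $\lambda$.

THEOREM 3: Fix $s>0$ and $0<D_0<D(s)$. Consider explicitly listed unit weight instances with $(1+\ln\Delta)/(1+\ln(M/K))\le s$.

(a) Unless P = NP, no polynomial time algorithm solves Range Covering with factor $D_0$ on all such instances.

(b) For every $\beta$ there are such instances, with $\Delta$ arbitrarily large, and pseudo-greedy runs for which $a(\lceil D_0(k+1)/\beta\rceil)<c(k)$ for all $k\in[K,M]$.

PROOF: Choose a rational $\sigma\in(0,s)$ and a number $D'$ with $D_0<D'<D(\sigma)$. Take $\eta,\delta,j_0$ from Lemma 5, and let $Z=\lceil1/\delta\rceil$.

(a) Form $Q$ disjoint copies of the instance on $V$. In copy $i$, replace each element by $\omega_i=\lfloor Z(Q/i)^\sigma\rfloor$ identical elements. Put $K=j_0n$ and $M=Qn$. Then $\Delta\le Z|V|Q^\sigma$ and $M/K=Q/j_0$. Since $\sigma<s$, the condition of the theorem holds once $Q$ exceeds a fixed polynomial in $|V|$. The construction therefore has polynomial size.

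For $k\in[K,M]$, let $j=\lfloor k/n\rfloor$ and $T_j=|V|\sum_{i\le j}\omega_i$. In the Yes case, $c(k)\ge T_j$.

In the No case, take at most $\lceil D_0(k+1)\rceil$ subsets, of which $\lambda_in$ lie in copy $i$. If the constant $j_0$ is large enough, then $\sum\lambda_i\le D_0(j+1)+1\le D'j$. By Lemma 5, the number of elements covered is at most

$$|V|ZQ^\sigma\Big(\sum_{i\le j}i^{-\sigma}-\delta j^{1-\sigma}\Big)<T_j+|V|\,j\,\big(1-Z\delta(Q/j)^\sigma\big)\le T_j. \tag{4}$$

Comparing the coverage of the algorithm's output with $T_j$, for the $k$ it returns, distinguishes the two cases.

(b) Use the same construction on a fixed set system. Take $n$ large, $n'=\lfloor n/\beta\rfloor$, and $d=\lceil n'\ln(1/\eta)\rceil$. Let $V=\{1,\dots,n\}\times\{1,\dots,n'\}^d$, with coordinates $v_0,\dots,v_d$. The subsets are the $n$ sets on which $v_0$ is constant and the $d$ *decoys* $\{v:v_p=1\}$, for $1\le p\le d$. Again $c(k)\ge T_j$.

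At each stage, find a copy containing a subset of largest gain. Select an unused decoy of that copy if there is one, and otherwise select the subset of largest gain. While only decoys have been selected in a copy, the positive gains there are the fractions $1/n$ and $1/n'\ge\beta/n$ of its uncovered part. So this is a pseudo-greedy run.

After $t\le d$ selections in a copy, the fraction covered is $1-(1-1/n')^t$. This is at most $f_\eta(t/n')$ when $n$ is large. For $t>d$, we have $f_\eta(t/n')=1$. Finally, $\lceil D_0(k+1)/\beta\rceil/n'\le D'j$ if $n$ and $j_0$ are large. Hence (4) applies, and $Q$ may be arbitrarily large. □

Applying (b) with a slightly larger $s$ shows that the coefficient $1/s$ of $\ln\Delta$ in Theorem 1 is the best possible. It also explains the logarithmic scale: in these examples, almost all of the integers up to $M$ are deficient.

### 3.2. Tightness of the Fraction 1/*s*

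The next construction extends to many values of $k$ the rows-and-columns example of Dasgupta, Janardan, and Sherwani, which is presented in [8].

LEMMA 6: Let $f$ be positive and nonincreasing on $[0,\infty)$, and let $G(t)=\int_0^tf$. Suppose that $C(x)\le G(t)+xf(t)$ for all $t\ge0$ and $1\le x\le M/K$. Then there are a weighted instance and a pseudo-greedy run such that, for all $k\in[K,M]$,

$$a(l_k)\le G(Dk/K)+(D+1)f(0)/K,\qquad c(k)\ge C(k/K)-f(0)/K.$$

PROOF: The subsets will be finitely many rectangles. The elements are the cells into which they divide their union, weighted by area.

Let $x_l=G(\beta l/K)$. For $l\le l_M$, *row* $l$ is $[0,1]\times[x_{l-1},x_l]$. For each $k\in[K,M]$, let $h_k=(C(k/K)-f(0)/K)_+$, and cut $[0,1]\times[0,h_k]$ into $k$ *columns* of equal width.

Suppose that the first $l-1$ rows have been selected. Row $l$ is a heaviest remaining row, and its weight lies between $(\beta/K)f(\beta l/K)$ and $f(0)/K$. A column belonging to $k$ has uncovered weight

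$$\frac{(h_k-x_{l-1})_+}k\le\frac{(C(k/K)-x_l)_+}k\le\frac{f(\beta l/K)}K .$$

So the algorithm may select the rows in order, giving $a(l)=x_l$. Since $\beta l_k\le Dk+D+1$ and $c(k)\ge h_k$, the lemma follows. □

THEOREM 4: Fix $\beta$ and $D=D(s)$.

(a) If $s>1$ and $\delta>0$, there is an $\epsilon>0$ with the following property. For every sufficiently large $L$, some run on a weighted instance has $\epsilon$-deficient values of measure at least $(1/s-\delta)\ln L$ in a range $[K,LK]$.

(b) If $s<1$, that is, if $D<e$, there is an $\epsilon>0$ such that ranges with arbitrarily large $M/K$ can consist entirely of $\epsilon$-deficient values.

PROOF: (a) Choose $\sigma>s$ with $1/\sigma>1/s-\delta$, choose $P$ large, and put $\Pi=2P^\sigma$. Let $f$ equal $1$ on $[0,1]$, $t^{-\sigma}$ on $[1,P]$, and $P^{-\sigma}$ on $[P,\Pi]$. Extend it by $f(\Pi t)=P^{-\sigma}f(t)$ for $t\ge1$. The product $tf(t)$ doubles from each period to the next, so $G(t)\le Atf(t)$ for some constant $A$. Put $C(x)=\inf_t(G(t)+xf(t))$.

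Suppose that, for some integer $i\ge0$,

$$\Pi^i\,\frac{\sigma}{\sigma-1}\le x\le \Pi^i\,\frac P{D(\sigma)}, \tag{5}$$

and let $\tau=D(\sigma)x$. We claim that $\int_t^\tau f\le xf(t)$ for all $t\le\tau$.

If $t<\Pi^i$, the integral is at most $f(t)\,\Pi^i\big(1+\frac1{\sigma-1}\big)\le xf(t)$. If $t\ge\Pi^i$, the integral divided by $f(t)$ equals $t\int_1^{\tau/t}v^{-\sigma}dv$. The derivative of this expression in $t$ is $\sigma\int_1^{\tau/t}v^{-\sigma}dv-1$. By (1), the expression is largest at $t=\tau/r(\sigma)$, where it equals $x$. This proves the claim, and hence $C(x)\ge G(\tau)$.

On the other hand,

$$G(\tau)-G(Dx)\ge(\tau-Dx)f(\tau)\ge2\epsilon\,G(\tau),\qquad\text{where }\ \epsilon=\frac{1-D/D(\sigma)}{2A}.$$

For given $L$ and large $K$, Lemma 6 therefore makes $k\in[K,LK]$ $\epsilon$-deficient whenever $k/K$ satisfies (5). The intervals (5) have logarithmic density $(\ln P-O(1))/\ln\Pi$, which tends to $1/\sigma$ as $P\to\infty$.

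(b) Take $s<\sigma<1$ and $f(t)=\min\{1,t^{-\sigma}\}$, so that $A=1/(1-\sigma)$ will do. The claim now holds for all large $x$. For $t\ge1$ its proof is unchanged, and for $t<1$ the integral is at most $\tau^{1-\sigma}/(1-\sigma)\le x$. Conclude as in (a). □

### 3.3. The Longest Deficient Range

We now take $D\ge e$. By [8], no value is $\epsilon$-deficient when $\epsilon\ge e^{-D}$, so we assume that $0<\epsilon<e^{-D}$. Put

$$h=\ln\frac D{1-\epsilon}>1,\qquad\mu=\frac hD .$$

Since $1-e^{-D}>De^{-D/2}$, we have $\mu<1/2$. Let $E$ be the continuous, piecewise polynomial function defined by

$$E(w)=1\quad(w\le0),\qquad E'(w)=-\mu E(w-1)\quad(w>0).$$

Let $z\in(1,\infty]$ be its first zero, and let $q=-E'/E$ below $z$. The oscillation threshold $\mu=1/e$ for this equation is classical [7]. We prove the estimates that we need.

LEMMA 7: (a) The function $q$ is increasing on $(0,z)$.

(b) Let $\mu\le1/e$, and let $\xi\le1$ solve $\xi e^{-\xi}=\mu$. Then $z=\infty$ and $q<\xi$. If $\xi<1$, then $1\le e^{\xi w}E(w)\le e^{\xi/(1-\xi)}$ for $w\ge0$.

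(c) Let $\mu>1/e$. Let $\theta\in(0,\pi/2)$ solve $\mu=(\theta/\sin\theta)e^{-\theta\cot\theta}$, and put $\xi=\theta\cot\theta$. There is a probability density $p$ on $[0,1]$ such that

$$\bar E(w):=\int_0^1p(x)E(w-x)\,dx=e^{-\xi w}\,\frac{\sin(\theta(w+1))}{\sin\theta}\qquad(w\ge0).$$

Moreover, $\pi/\theta-2<z<\infty$.

PROOF: For $0<w<z$, we have $q(w)=\mu\exp\int_{w-1}^wq$.

(a) On $(0,1]$, $q(w)=\mu/(1-\mu w)$ is increasing. Beyond $1$, $q'(w)=q(w)(q(w)-q(w-1))$. This is initially positive. It cannot vanish for a first time, since $q$ would have been strictly increasing until then.

(b) We have $q(0+)=\mu<\xi$, and at a first point with $q=\xi$ we would have $q<\mu e^\xi=\xi$. So $q<\xi$ and $z=\infty$. By (a),

$$\xi-q(w+1)\le\xi-\mu e^{q(w)}\le\xi\,(\xi-q(w)).$$

For $\xi<1$ this gives $0\le\int_0^\infty(\xi-q)\le\xi/(1-\xi)$, and the bounds on $E$ follow.

(c) Take $p(x)$ proportional to $e^{-\xi x}\sin(\theta(1-x))$. Then $p''+2\xi p'+(\xi^2+\theta^2)p=0$, with $p(1)=0$, $p'(0)=-2\xi p(0)$, and $p'(1)=-\mu p(0)$. Differentiating $\bar E(w)=\int_{w-1}^wp(w-y)E(y)\,dy$ twice gives, for $w>0$,

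$$\bar E''+2\xi\bar E'+(\xi^2+\theta^2)\bar E=p(0)\big(E'(w)+\mu E(w-1)\big)=0.$$

The initial values $\bar E(0)=1$ and $\bar E'(0)=0$ give the formula. Its first zero is $\pi/\theta-1$, so $z<\infty$. Since $E<0$ on $(z,z+1]$, we have $\bar E(z+1)<0$, and hence $z+1>\pi/\theta-1$. □

For real $w$ with $0\le w\le z-1$, define $R(w)=E(w+1)/E(w)$ and

$$H(w)=e^{hw}E(w)\big(\epsilon e^{DR(w)}-1\big)+h\int_{w-1}^we^{hy}E(y)\,dy .$$

LEMMA 8: The function $H$ is increasing and has a unique zero $w_1\in(0,z-1)$.

PROOF: We have $H(0)=e^{-h}(\epsilon e^D-1)<0$. Using $R'=Rq-\mu$ and $he^{-h}=\mu(1-\epsilon)$, we obtain

$$H'(w)=\epsilon\mu\,e^{hw}E(w-1)\,\varphi(DR(w)),\qquad\varphi(x)=1+(x-1)e^x. \tag{6}$$

Here $\varphi(0)=0$, and $\varphi$ is strictly increasing for $x\ge0$.

If $z=\infty$, Lemma 7 gives $q<1$. Then $E(w)\ge e^{-w}$ and $R\ge1/e$, so $H\to\infty$ because $h>1$.

If $z<\infty$, take $w=z-1$. Then $R(w)=0$ and $E(w)=\mu\int_{w-1}^wE$. The second term of $H(w)$ therefore exceeds $he^{h(w-1)}E(w)/\mu=(1-\epsilon)e^{hw}E(w)$, and so $H(w)>0$. □

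Define

$$\Lambda=\Lambda(D,\epsilon)=1/E(w_1).$$

We next construct a pair of coverage curves for which the algorithm falls short by exactly $\epsilon$ throughout a range of ratio $\Lambda$. The differential equation below is a continuous form of the recursion used in [11].

LEMMA 9: For every interval $J=[x_1,\Lambda x_1]$ with $x_1>0$, there is an increasing, concave, differentiable function $g$ on $[0,\infty)$, with $g(0)=0$, such that $C(x)=g(Dx)/(1-\epsilon)$ satisfies

$$g'(t)=\max_{x\in J}\frac{C(x)-g(t)}x\qquad(t\ge0). \tag{7}$$

PROOF: The statement is invariant under a common rescaling of $t$ and $x$, so we take $x_1=E(w_1)$ and $J=[x_1,1]$. Put

$$\kappa(w)=E(\min\{w-1,w_1\}),\qquad w_0=w_1+1+R(w_1)/\mu,\qquad T(w)=D-h\int_0^w\kappa .$$

Then $T(w)=DE(w)$ on $[0,w_1+1]$, and $T(w_0)=0$. So $T$ is a decreasing bijection from $(-\infty,w_0]$ to $[0,\infty)$. Define $g$ by

$$g(T(w))=h\int_w^{w_0}\kappa(y)e^{hy}\,dy .$$

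Then $g(0)=0$ and $g'(T(w))=e^{hw}$, so $g$ and $C$ are increasing and strictly concave. Also, $C'(E(w))=e^{h(w+1)}$ for $0\le w\le w_1$. It follows that

$$\Phi(w)=\max_{x\in J}\big(C(x)-xe^{hw}\big)$$

is attained only at $x=\kappa(w)$. Hence $\Phi'(w)=-h\kappa(w)e^{hw}$, which is also the derivative of $g(T(w))$. At $w_0$, using $hw_0=h(w_1+1)+DR(w_1)$, we find

$$\begin{aligned}(1-\epsilon)\Phi(w_0)&=g(T(w_1))-(1-\epsilon)x_1e^{hw_0}\\&=he^h\int_{w_1-1}^{w_1}e^{hy}E(y)\,dy-x_1e^{h(w_1+1)}+\epsilon x_1e^{hw_0}\\&=e^hH(w_1)=0.\end{aligned}$$

Thus $\Phi(w)=g(T(w))$ for all $w\le w_0$. That is, $g(t)=\max_{x\in J}(C(x)-xg'(t))$, which is equivalent to (7). □

THEOREM 5: Let $D\ge e$, $0<\epsilon<e^{-D}$, and $0<\beta\le1$.

(a) For arbitrary weights, every range $[K,M]$ with $M/K\ge\Lambda$ contains a $k$ with $a(l_k)\ge(1-\epsilon)u(k)\ge(1-\epsilon)c(k)$.

(b) If $1\le L<\Lambda$ and $K$ is sufficiently large, there are a weighted instance and a pseudo-greedy run for which every $k\in[K,LK]$ is $\epsilon$-deficient.

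PROOF: (a) Apply Lemma 9 with $J=[K,\Lambda K]$. Multiply $g$ and $C$ by a positive constant so that $C\le u$ on $J$, with equality at some point $x_0$. Let $k=\lfloor x_0\rfloor$. We may assume that $l_k<N$, since otherwise $a(l_k)=W$.

Let $\psi(y)=\max_{x\in J}(C(x)-y)/x$. The definition of $u$ gives $a_l\ge\beta m_l\ge\beta\psi(a(l-1))$. Concavity and (7) give

$$g(\beta l)\le g(\beta(l-1))+\beta\,\psi\big(g(\beta(l-1))\big).$$

The map $y\mapsto y+\beta\psi(y)$ is nondecreasing, because $x\ge1\ge\beta$ on $J$. By induction, $a(l)\ge g(\beta l)$ for $l\le N$. Therefore

$$a(l_k)\ge g(Dx_0)=(1-\epsilon)u(x_0)\ge(1-\epsilon)u(k).$$

(b) Choose $w<w_1$ with $1/E(w)>L$. This inequality, the inequality $H(w)<0$, and the positivity of $E$ on $[0,w+1]$ all persist under a small change of $\epsilon$. By Lemma 8, $\Lambda(D,\epsilon')>L$ for some $\epsilon'\in(\epsilon,e^{-D})$.

Take $g$ and $C$ from Lemma 9 for $\epsilon'$, with $x_1=1$. By (7), Lemma 6 applies with $f=g'$. Uniformly for $k\in[K,LK]$, it gives

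$$a(l_k)\le(1-\epsilon')C(k/K)+O(1/K),\qquad c(k)\ge C(k/K)-O(1/K).$$

Since $C(k/K)\ge C(1)>0$, the result follows for large $K$. □

COROLLARY 3: For fixed $D$ and $\epsilon\to0$,

$$\Lambda(D,\epsilon)=\begin{cases}\Theta\big(\sqrt\epsilon\,\exp(\pi/\sqrt{8\epsilon})\big),&D=e,\\[2pt]\Theta\big(\epsilon^{-1/(s-1)}\big),&D=D(s)>e.\end{cases}$$

PROOF: Suppose first that $D>e$. For small $\epsilon$, Lemma 7(b) applies with $\xi=\ln r+O(\epsilon)<1$, while $h=s\ln r+O(\epsilon)$. Since $1/e\le R\le1$, equation (6) gives $H'(w)=\Theta(\epsilon e^{(h-\xi)w})$. As $-H(0)=\Theta(1)$, we obtain $e^{(h-\xi)w_1}=\Theta(1/\epsilon)$. Hence

$$\Lambda=\Theta(e^{\xi w_1})=\Theta(\epsilon^{-\xi/(h-\xi)}),$$

and $\xi/(h-\xi)=1/(s-1)+O(\epsilon)$.

Now let $D=e$. Then $e\mu=h=1+\epsilon+O(\epsilon^2)$, and Lemma 7(c) applies. Since $\ln(e\mu)=\theta^2/2+O(\theta^4)$, we have $\theta=\sqrt{2\epsilon}\,(1+O(\epsilon))$ and $\xi=1+O(\theta^2)$. For $1\le w<z$, the quantity

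$$-\bar E'(w)/\bar E(w)=\xi-\theta\cot(\theta(w+1))$$

is a weighted mean of $q$ on $[w-1,w]$, so it lies between $q(w-1)$ and $q(w)$.

Put $w=\pi/(2\theta)+y$, with $y$ in any fixed bounded interval. For small $\theta$, it follows that $q(w)=1+\theta^2(y+O(1))$, where the implied constant is absolute. Consequently

$$\frac{H(w)}{e^{hw}E(w)}=\epsilon e^{DR(w)}-1+h\int_0^1\exp\Big(\int_{w-x}^w(q-h)\Big)dx=\theta^2\Big(\frac y2+O(1)\Big).$$

So $w_1=\pi/(2\theta)+O(1)$. Since $E$ is nonincreasing below $z$, we have $\bar E(w_1+1)\le E(w_1)\le\bar E(w_1)$. Both bounds are $\Theta(\theta^{-1}e^{-\pi/(2\theta)})$, which gives the result. □

## 4. SUMMARY

We have bounded the set of values of $k$ at which one greedy run needs more than about $Dk$ subsets to match the best $k$. For $D=s^{s/(s-1)}$, its logarithmic measure is at most $(1+\ln\Delta)/s$, and the coefficient $1/s$ is sharp. For fixed $s$, the resulting guarantee for Range Covering is optimal among polynomial time algorithms unless P = NP.

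When a small fraction $\epsilon$ of the optimum may be given up, the behavior changes at $D=e$. Below $e$, the algorithm can fall short throughout arbitrarily long ranges. At $e$, the largest possible ratio $M/K$ is exponential in $\epsilon^{-1/2}$. Above $e$, it is a power of $1/\epsilon$.

Our hardness result keeps $s$ fixed. When $M/K$ is fixed instead and $\Delta\to\infty$, Corollary 1 gives the factor $(1+o(1))\ln\Delta/(1+\ln(M/K))$. We leave open whether this is also the threshold for polynomial time algorithms.

## REFERENCES

[1] Bansal, N., Batra, J., Farhadi, M., and Tetali, P., "Improved Approximations for Min Sum Vertex Cover and Generalized Min Sum Set Cover," in *ACM-SIAM Symposium on Discrete Algorithms,* 2021.

[2] Bienkowski, M., Blikstad, J., Byrka, J., Costa, M., Disser, Y., and Lutz, A., "Incremental Submodular Maximization: Better Than Greedy," arXiv:2606.28558, 2026.

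[3] Ezra, T., Feldman, M., and Schlesinger, M., "On the (In)approximability of Combinatorial Contracts," in *Innovations in Theoretical Computer Science,* 2024; proposition numbered as in arXiv:2311.18425.

[4] Feige, U., "A Threshold of ln *n* for Approximating Set Cover," *Journal of the ACM,* **45**(4), 634–652 (1998).

[5] Feige, U., Lovász, L., and Tetali, P., "Approximating Min Sum Set Cover," *Algorithmica,* **40**(4), 219–234 (2004).

[6] Feldman, M., and Kuhnle, A., "Bicriteria Submodular Maximization," arXiv:2507.10248, 2025.

[7] Győri, I., and Ladas, G., *Oscillation Theory of Delay Differential Equations with Applications,* Clarendon Press, Oxford, 1991.

[8] Hochbaum, D.S., and Pathria, A., "Analysis of the Greedy Approach in Problems of Maximum *k*-Coverage," *Naval Research Logistics,* **45,** 615–627 (1998).

[9] Johnson, D.S., "Approximation Algorithms for Combinatorial Problems," *Journal of Computer and System Sciences,* **9,** 256–278 (1974).

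[10] Nemhauser, G.L., Wolsey, L.A., and Fisher, M.L., "An Analysis of Approximations for Maximizing Submodular Set Functions—I," *Mathematical Programming,* **14,** 265–294 (1978).

[11] Rubinstein, A., and Zhao, J., "Budget-Smoothed Analysis for Submodular Maximization," in *Innovations in Theoretical Computer Science,* 2022; arXiv:2102.05782.

[12] Slavík, P., "Improved Performance of the Greedy Algorithm for Partial Cover," *Information Processing Letters,* **64**(5), 251–254 (1997).

[13] Trevisan, L., "Non-approximability Results for Optimization Problems on Bounded Degree Instances," in *33rd ACM Symposium on Theory of Computing,* 2001, pp. 453–461.

[14] Young, N.E., "The *k*-Server Dual and Loose Competitiveness for Paging," *Algorithmica,* **11**(6), 525–541 (1994).
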